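# The cost of honest reports in social optimization under high-level regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator that tunes an $n$-dimensional intervention to lower the social cost of a noncooperative game can reach a $(\delta,\epsilon)$-stationary point after polynomially many equilibrium computations, provided that the players tell it their costs. The players, however, are selfish, and their costs cannot be inferred from their play. This paper asks how many equilibria are needed if the regulator must use payments to make honest reporting optimal. For normalized Lipschitz costs, any number $N$ of players and $\delta\le\epsilon^{12}n^{-4}$, the answer is
$$\Big[\Theta\big(\epsilon^{-1}\sqrt{\ln(1/\delta)}\big)\Big]^n,$$
up to a single factor $\ln(1/\delta)$. The lower bound holds for all randomized regulators and all payments. The upper bound is attained by a regulator that adds a random Weierstrass sum to the social cost. It is also shown that a regulator with polynomially many equilibrium computations can reduce the gain from lying to order $1/N$, but not to $o(1/N)$.

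## 1. Introduction

Prices, tolls and subsidies are used to move the Nash equilibrium (NE) of a game toward an outcome that is better for the players as a group. Du, Meng and Hu [1] formulate this task as a bilevel problem, in which a regulator chooses an intervention to minimize the sum of the players' equilibrium costs. This objective is nonconvex and nonsmooth, so they seek a stationary point in the sense of Goldstein [2]. Their method announces trial interventions, lets the players compute the NE, and uses only the resulting cost values. Zeroth-order methods of this kind have polynomial complexity [3], which is $\mathcal O(n\delta^{-1}\epsilon^{-3})$ for unconstrained problems [4]. Exponential lower bounds were recently proved for deterministic methods [5, 6].

The cost functions are private, so their values must come from the players, each of whom has a stake in the final intervention. The classical remedy is a Groves payment [7], which also works in interactive protocols [8]. It requires exact minimization over a set of outcomes fixed in advance, and generally fails for other algorithms [9]. In the control literature, the incentive to lie is made small through convergence to a global optimum [10] or through injected noise [11].

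For combinatorial welfare approximation, truthfulness is known to be exponentially expensive [12, 13], and black-box transformations of algorithms into truthful mechanisms face similar barriers [14, 15]. Those results concern welfare guarantees. A stationary point carries no such guarantee, since it may even be a local maximum. Whether this much weaker goal can be reached truthfully at a low cost does not appear to have been asked. This paper answers the question, with the following contributions.

i) Every truthful regulator that returns stationary points is shown to return nearly *global* minimizers. It therefore needs exponentially many equilibria. This remains true when a gain of $c/N$ from lying is tolerated, for a small constant $c$, and the order $1/N$ is sharp.

ii) An exactly truthful regulator is designed whose complexity is polylogarithmic in $1/\delta$ for each fixed $n$. By comparison, the Groves mechanism on a fixed grid of mesh $\delta\epsilon$ uses $[\Theta(1/(\delta\epsilon))]^n$ equilibria.

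iii) The base $\epsilon^{-1}\sqrt{\ln(1/\delta)}$ of this regulator's complexity is proved optimal up to an absolute constant, including the square root of the logarithm.

Section 2 sets up the problem, and Section 3 states the results. Section 4 evaluates a bound numerically, and Section 5 concludes. Proofs are collected in the appendices.

*Notations:* $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $\mathcal L_a$ is the set of $a$-Lipschitz functions on $2\mathbb B$. The projection onto $\Theta$ and its normal cone are $\Pi_\Theta$ and $\mathrm N_\Theta$, and $\partial F$ is the Clarke subdifferential. Write $\langle F,p\rangle=\int F\,dp$ and $t_+=\max\{t,0\}$. The point mass at $z$ is $[z]$. A set is $r$-separated if its distinct points are at distance at least $r$. The letters $c,C$ denote positive absolute constants.

## 2. Problem formulation and preliminaries

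### 2.1. Problem formulation

**Low-level game.** Given an intervention $\theta$, player $i\in\{1,\dots,N\}$ minimizes $f_i(x_i,x_{-i},\theta)$ over a compact convex set $X_i$. Under the strong monotonicity and Lipschitz conditions of [1], the NE $x(\theta)$ is unique and the equilibrium cost $F_i(\theta):=f_i(x(\theta),\theta)$ is Lipschitz. The tuple $\mathbf F=(F_1,\dots,F_N)$ is called a *profile*, and the social cost is normalized as $F:=\frac1N\sum_iF_i$.

**Assumption 1.** The feasible set is $\Theta=\mathbb B$, profiles range over $\mathcal L_1^N$, and $\delta,\epsilon\in(0,1/20]$.

This assumption is in force throughout. Other radii and Lipschitz constants are handled by scaling.

**High-level regulator.** In a *probe*, the regulator announces some $\theta\in2\mathbb B$, the NE is computed, and each player reports a cost. A regulator is a measurable randomized procedure that makes probes adaptively, then selects an intervention in $\Theta$ and charges each player a payment.

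When the reports follow $\mathbf F$, let $p(\mathbf F)$ be the law of the selected intervention and $\pi_i(\mathbf F)\in\mathbb R$ the expected payment of player $i$. The *complexity* $Q$ is the supremum over profiles of the expected number of probes.

**Definition 1.** A regulator is *$\eta$-truthful* if, for every profile $\mathbf F$, player $i$ and $F_i'\in\mathcal L_1$,
$$\langle F_i,p(\mathbf F)\rangle+\pi_i(\mathbf F)\le\langle F_i,p(F_i',\mathbf F_{-i})\rangle+\pi_i(F_i',\mathbf F_{-i})+\eta. \tag{1}$$
It is *truthful* if $\eta=0$.

Every profile occurs in the model of [1], and observing the strategies does not expose a lie.

**Example 1.** Let $N\ge2$, $X_i=2\mathbb B$, $x_{N+1}:=x_1$, and
$$f_i(x,\theta)=\tfrac12\|x_i\|^2-\theta^\top x_i+\tfrac12\|x_{i+1}\|^2+h_i(x_{i+1}),$$
where the externality $h_i\in\mathcal L_1$ is private. Then $\nabla_{x_i}f_i=x_i-\theta$, so $x_i(\theta)=\theta$ and $F_i=h_i$ on $2\mathbb B$. Neither the NE nor the gradient dynamics depend on $h_i$.

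For instance, take $n=1$, $N=2$, $h_1(\theta)=\theta/4$ and $h_2(\theta)=-\theta/2$. Descent on the social cost leads to $\theta=1$. If player 1 multiplies its reports by four, descent leads to $\theta=-1$, and its true cost falls from $1/4$ to $-1/4$.

**Remark 1.** As in [1], the players are taken to play the NE in each probe. They are strategic about their reports, and they care about the final intervention and their payments. Allowing further deviations would leave the lower bounds intact.

### 2.2. Stationarity

Define
$$\partial_\delta F(\theta):=\operatorname{conv}\!\!\bigcup_{\|\theta'-\theta\|\le\delta}\!\!\partial F(\theta'),\qquad \mathrm N_\delta(\theta):=\operatorname{conv}\!\!\bigcup_{\theta'\in\Theta,\ \|\theta'-\theta\|\le\delta}\!\!\mathrm N_\Theta(\theta'),$$
and let $s_F(\theta):=\operatorname{dist}(0,\partial_\delta F(\theta)+\mathrm N_\delta(\theta))$ for $\theta\in\Theta$. Following [1], accuracy is measured in mean square.

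**Definition 2.** A regulator is *$(\delta,\epsilon)$-stationary* if $\langle s_F^2,p(\mathbf F)\rangle\le\epsilon^2$ for every profile.

**Lemma 1.** Let $F\in\mathcal L_1$ and $\theta\in\Theta$.

i) The function $s_F$ is lower semicontinuous, $s_F\le1$, and $s_F\le s_{F+H}+a$ for $H\in\mathcal L_a$.

ii) If $\|z\|\le1-\delta$, $z\neq\theta$ and $e=(\theta-z)/\|\theta-z\|$, then $s_F(\theta)\ge\min_{g\in\partial_\delta F(\theta)}e^\top g$.

iii) Let $0<\delta'\le\delta$. If $F(\theta')+v^\top(\theta'-\theta)\ge F(\theta)-a$ for all $\theta'\in\Theta$ within distance $\delta'$ of $\theta$, then $s_F(\theta)\le\|v\|+a/\delta'$.

*Proof.* See Appendix A.

### 2.3. Hidden wells

Both lower bounds use the standard fact that a few probes cannot locate most of many small wells. Write $\mathbf F-\phi$ for $(F_1-\phi,\dots,F_N-\phi)$.

**Lemma 2.** Let $0\le\phi_1,\dots,\phi_M\le h$, with at most $m$ of these functions nonzero at any point. If $\mathbf F$ and all $\mathbf F-\phi_j$ are profiles, then
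$$\sum_j\langle\phi_j,p(\mathbf F-\phi_j)\rangle\le hm(Q+1).$$

*Proof.* See Appendix A.

## 3. Main results

The first result shows that incentives turn a local requirement into a global one.

**Theorem 1.** Suppose that a regulator is $\eta$-truthful and $(\delta,\epsilon)$-stationary. Then, for every $\mathbf F\in\mathcal L_{1/4}^N$,
$$\langle F,p(\mathbf F)\rangle\le\min_\Theta F+\gamma,\qquad\gamma:=\delta+4\epsilon^{2/3}+2N\eta.$$

**Corollary 1.** Under the same conditions, $Q\ge\frac12(16\gamma)^{-n}-1$.

*Proof.* See Appendix B for both statements.

**Proposition 1.** For some $T=\mathcal O(n^3\delta^{-1}\epsilon^{-4})$, there is a $(\delta,\epsilon)$-stationary regulator without payments that makes $2T$ probes and is $(2T/N)$-truthful.

*Proof.* See Appendix C.

**Remark 2.** For small fixed $\delta$ and $\epsilon$, Corollary 1 shows that complexity subexponential in $n$ forces $\eta\ge c/N$ in large dimension. Proposition 1 attains this order in $N$. Thus a large population makes approximate honesty cheap, but it does not help with exact honesty.

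Next, an exactly truthful regulator is designed. It minimizes $F+W$ over a fine grid, where $W$ is a random function drawn before any report. The function $W$ must be rough enough to break near-ties at every scale, so that the minimizer is found quickly. Its slope at the minimizer must also be small, so that this point is stationary for $F$. Set
$$K=\lceil\log_2(n/\delta)\rceil,\qquad\sigma=\frac{\epsilon}{40\sqrt{n(K+1)}},\qquad r_k=n\sigma2^{-k},$$
$$W(\theta)=\sigma\sum_{k=0}^K\sum_{l=1}^n2^{-k}A_{kl}\cos(2^k\theta_l+\omega_{kl}). \tag{2}$$
All amplitudes and phases are independent. Each $A_{kl}$ has density $te^{-t}$ on $(0,\infty)$, and each $\omega_{kl}$ is uniform on $[0,2\pi)$. Fix an ordered maximal $r_K$-separated subset $\Gamma$ of $\Theta$.

> **Algorithm 1. Truthful multiscale regulator**
>
> 1. Draw $W$ as in (2), and set $\Gamma_0=\Gamma$.
> 2. For $k=0,\dots,K$:
>    - Probe a maximal $r_k$-separated subset $P_k$ of $\Gamma_k$.
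>    - For $\theta\in\Gamma_k$, let $\tilde F_k(\theta)$ be the average report at a nearest point of $P_k$.
>    - Set $\Gamma_{k+1}=\{\theta\in\Gamma_k:(\tilde F_k+W)(\theta)\le\min_{\Gamma_k}(\tilde F_k+W)+2r_k\}$.
> 3. Select the first minimizer $\hat\theta$ of $\tilde F_K+W$ on $P_K=\Gamma_K$.
> 4. Charge player $i$ the sum of the other players' last reports at $\hat\theta$, plus $NW(\hat\theta)$.

Step 2 is Lipschitz branch and bound (see [16]), and Step 4 is a Groves payment. Breaking ties by random weights goes back to the isolation lemma [17]. The new ingredients are the following two properties of (2). Fix $F\in\mathcal L_1$, let $\Phi:=\min_\Gamma(F+W)$, and let $\theta^*$ be the first minimizer.

**Lemma 3.** $\mathrm E\|\nabla W(\theta^*)\|^2\le64n(K+1)\sigma^2=\epsilon^2/25$.

**Lemma 4.** For $0\le k\le K$, consider the cubes of side $2^{-k}$ centered at the points of $2^{-k}\mathbb Z^n\cap[-1,1]^n$. The expected number of them that meet $\{\theta\in\Gamma:(F+W)(\theta)\le\Phi+8r_k\}$ is at most $C^n$.

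*Proof.* See Appendix D for both lemmas.

Lemma 3 says that the slopes of the different scales add in quadrature, although $\theta^*$ depends on all of them.

**Theorem 2.** Algorithm 1 is truthful and $(\delta,\epsilon)$-stationary, and
$$Q\le(K+1)\big(C\epsilon^{-1}\sqrt{K+1}\big)^n.$$
Moreover, when the others are honest, a player cannot gain by any adaptive sequence of lies, even if it knows $W$.

*Proof.* See Appendix E.

It remains to prove optimality. The first step replaces the population by a single player with a value function.

**Lemma 5.** Suppose that a truthful $(\delta,\epsilon)$-stationary regulator has complexity $Q<\infty$. Then there are probability measures $p_F$ on $\Theta$ and numbers $V(F)$, indexed by $F\in\mathcal L_{1/2}$, with the following properties.

i) $V(0)=0$ and $V(F')\le V(F)+\langle F'-F,p_F\rangle$.

ii) $\langle s_F^2,p_F\rangle\le\epsilon^2$.

iii) If $F,\phi_1,\dots,\phi_M\in\mathcal L_{1/4}$ and the $\phi_j$ are as in Lemma 2, then $\sum_j\langle\phi_j,p_{F-\phi_j}\rangle\le hm(Q+1)$.

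*Proof.* See Appendix F.

Fix an integer $D\ge1$ and a length $\Delta$ such that
$$\Delta\ge4nD\delta/\epsilon^3, \tag{3}$$
and set $\beta=\epsilon/\Delta$. Let $\psi(x)=\frac\beta2\|x\|^2$ for $\|x\|\le\frac1{4\beta}$, and $\psi(x)=\frac14\|x\|-\frac1{32\beta}$ otherwise. This function is $\frac14$-Lipschitz and has a $\beta$-Lipschitz gradient.

A *lottery* is the law $\nu$ of a point $z_u\in\frac12\mathbb B$, where $u$ is uniform on an index set of size at most $2^{nD}$. Its *price* is
$$J(\nu):=\sup_{w:\operatorname{supp}\nu\to\mathbb R}\big\{V(H_w)-\langle w,\nu\rangle\big\},\qquad H_w:=\min_{z\in\operatorname{supp}\nu}\{w(z)+\psi(\cdot-z)\}.$$
Lemma 5-i) shows that $V$ is monotone and that $\min_\Theta H\le V(H)\le\max_\Theta H$. Hence $0\le J\le1/2$.

**Lemma 6.** In the setting of Lemma 5, the following statements hold.

i) If lotteries $\nu,\nu'$ are given by $(z_u),(z_u')$ with $\mathrm E_u\|z_u-z_u'\|^2\le\Delta^2$, then $|J(\nu)-J(\nu')|\le5\epsilon\Delta$.

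ii) If a lottery $\nu$ is the average of lotteries $\nu_1,\dots,\nu_M$, then $\frac1M\sum_jJ(\nu_j)\ge J(\nu)$.

iii) Suppose in addition that $\rho\ge\Delta/(2\epsilon)$ and that every point is within distance $\rho$ of at most $M/(8(Q+1))$ of the supports of the $\nu_j$. Then $\frac1M\sum_jJ(\nu_j)\ge J(\nu)+\rho/32$.

*Proof.* See Appendix G.

In words, stationarity limits the change in price when a lottery moves, while a small $Q$ forces the price up when a lottery is concentrated. The proof of the next theorem repeatedly spreads and concentrates a lottery at $D$ scales at once. The price increases add up to order $D$, whereas the independent motions add up only to order $\sqrt D$.

**Theorem 3.** Let $\delta\le\epsilon^{12}n^{-4}$ and $D=\lfloor\frac12\log_2(1/\delta)\rfloor$. For every $N$, every truthful $(\delta,\epsilon)$-stationary regulator satisfies
$$Q+1\ge\frac18\Big(\frac{\sqrt D}{12800\,\epsilon}\Big)^n.$$

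*Proof.* See Appendix H.

In this range $\ln(n/\delta)\le\frac54\ln(1/\delta)$, so Theorems 2 and 3 combine as follows.

**Corollary 2.** If $\delta\le\epsilon^{12}n^{-4}$, the optimal complexity $Q^*$ of a truthful $(\delta,\epsilon)$-stationary regulator satisfies, for every $N$,
$$\Big(\frac{c\sqrt{\ln(1/\delta)}}{\epsilon}\Big)^n\le Q^*+1\le\ln\frac1\delta\cdot\Big(\frac{C\sqrt{\ln(1/\delta)}}{\epsilon}\Big)^n.$$

**Remark 3.** Unlike [5, 6], the lower bounds allow randomization, and they are caused by incentives alone. They hold for the games of Example 1, whose NE is known in closed form. Theorem 2 counts probes only. It makes no claim about the regulator's arithmetic or about budget balance.

## 4. Numerical illustration

Consider Example 1 with $n=96$ prices, one for each quarter of an hour in a day, and let $\delta=\epsilon=10^{-4}$. For $\eta=0$ one has $16\gamma<0.14$, so Corollary 1 gives $Q>10^{81}$. Each additional price multiplies this bound by more than seven. If each player is allowed to gain $0.01/N$ by lying, then $16\gamma<0.461$, and the bound is still above $10^{31}$.

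## 5. Conclusion

Stationarity makes social optimization tractable when the players' reports can be trusted. Once honest reporting must be induced, the regulator is forced into a global search, whose optimal exponential base has order $\epsilon^{-1}\sqrt{\ln(1/\delta)}$. The remaining factor $\ln(1/\delta)$ and the sharp base for $\delta>\epsilon^{12}n^{-4}$ are left open.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* i) The two inequalities follow from the Lipschitz bound on Clarke subgradients and the sum rule.

The map $\partial_\delta F$ is bounded and has a closed graph. The cone $\mathrm N_\delta(\theta)$ is generated by the unit vectors $\theta'$ with $\|\theta'-\theta\|\le\delta$, all of which satisfy $\theta^\top\theta'\ge1-\delta$. The coefficients representing a vector $y$ in this cone therefore sum to at most $\|y\|/(1-\delta)$. By Carathéodory's theorem, $\mathrm N_\delta$ also has a closed graph. Lower semicontinuity follows.

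ii) If $\|\theta'-\theta\|\le\delta$, then $z+\theta'-\theta\in\Theta$. Hence every $y\in\mathrm N_\Theta(\theta')$ satisfies $y^\top(z-\theta)\le0$. Thus $\|g+y\|\ge e^\top(g+y)\ge e^\top g$ for all $y\in\mathrm N_\delta(\theta)$.

iii) Let $b>a/\delta'$. At points of $\Theta$ at distance $\delta'$ from $\theta$, the function $F(\theta')+v^\top(\theta'-\theta)+b\|\theta'-\theta\|$ exceeds its value at $\theta$. It therefore has a local minimizer $\theta'$ on $\Theta$ with $\|\theta'-\theta\|<\delta'$. There, $0\in\partial F(\theta')+v+b\mathbb B+\mathrm N_\Theta(\theta')$. Let $b\downarrow a/\delta'$. ∎

*Lemma 2.* Run the regulator on $\mathbf F$ and on each $\mathbf F-\phi_j$ with the same random seed. If $\phi_j$ vanishes at every probe and at the output of the run on $\mathbf F$, the two runs coincide and $j$ contributes zero. The expected number of other indices is at most $m(Q+1)$, and each contributes at most $h$. ∎

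## Appendix B. Proofs of Theorem 1 and Corollary 1

The argument is a randomized form of Roberts's positive association of differences [18]. Let $z^*$ minimize $F$ on $\Theta$, and put
$$z=(1-\delta)z^*,\qquad a=\tfrac12\epsilon^{2/3},\qquad S=a\|\cdot-z\|,\qquad H=S-F.$$
Each $F_i+H$ belongs to $\mathcal L_1$. Let $q_i$ be the output law when $H$ is added to the costs of the first $i$ players.

Apply (1) to player $i$ in both directions between $F_i$ and $F_i+H$, and add the two inequalities. The payments cancel, leaving $\langle H,q_i-q_{i-1}\rangle\le2\eta$. Summing over $i$ and using $0\le S\le2a$ on $\Theta$ gives
$$\langle F,q_0\rangle\le\langle F,q_N\rangle+2a+2N\eta.$$

The last profile has social cost $S$. If $\|\theta-z\|\ge2\delta$, all gradients of $S$ within distance $\delta$ of $\theta$ make an angle of at most $\pi/6$ with $\theta-z$. Then $s_S(\theta)\ge\sqrt3a/2$ by Lemma 1-ii). This event therefore has $q_N$-probability at most $4\epsilon^2/(3a^2)=\frac{16}3\epsilon^{2/3}$. Since $F\in\mathcal L_{1/4}$,
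$$\langle F,q_N\rangle\le F(z^*)+\tfrac34\delta+\tfrac83\epsilon^{2/3},$$
which proves Theorem 1.

For the corollary, take a maximal $16\gamma$-separated set $z_1,\dots,z_M$ in $\Theta$. Comparing volumes gives $M\ge(16\gamma)^{-n}$. Let $\phi_j=\frac14(8\gamma-\|\cdot-z_j\|)_+$. Theorem 1 yields $\langle\phi_j,p(\mathbf 0-\phi_j)\rangle\ge\gamma$. Lemma 2 with $m=1$ and $h=2\gamma$ then gives $M\gamma\le2\gamma(Q+1)$. ∎

## Appendix C. Proof of Proposition 1

The regulator runs the method of [1] but listens to one random player per iteration. Extend each $F_i$ to $\mathbb R^n$ by composing it with $\Pi_{2\mathbb B}$. Let $\xi=\delta/3$, let $\hat F$ be the average of $F$ over balls of radius $\xi$, and put $\Psi=\hat F+\operatorname{dist}^2(\cdot,\Theta)/(2\xi)$. Starting from $\theta_0=0$, draw a uniform player $i_t$ and a uniform unit vector $u_t$, and set
$$\theta_{t+1}=\theta_t-\alpha\Big[\frac n\xi\big(F_{i_t}(\theta_t+\xi u_t)-F_{i_t}(\theta_t)\big)u_t+\frac{\theta_t-\Pi_\Theta(\theta_t)}\xi\Big].$$

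By the standard properties of these smoothings [1, 3], the bracket has conditional mean $\nabla\Psi(\theta_t)$ and variance at most $n^2$. Also, $\nabla\Psi$ is $\ell$-Lipschitz with $\ell=(n+1)/\xi$, and $\nabla\hat F\in\partial_\xi F$. Since $\Psi(0)-\inf\Psi\le2$, the descent lemma gives, for $\alpha\le1/\ell$,
$$\frac1T\sum_{t<T}\mathrm E\|\nabla\Psi(\theta_t)\|^2\le\frac4{\alpha T}+\alpha\ell n^2.$$
This is at most $\epsilon^2$ for $\alpha=\epsilon^2/(2\ell n^2)$ and $T=\lceil16\ell n^2/\epsilon^4\rceil$.

Output $\Pi_\Theta(\theta_t)$ for a uniform $t<T$. If $\|\nabla\Psi(\theta_t)\|\le1$, then $\operatorname{dist}(\theta_t,\Theta)\le2\xi$, and so $s_F(\Pi_\Theta(\theta_t))\le\|\nabla\Psi(\theta_t)\|$. Otherwise the same inequality holds because $s_F\le1$.

A given player is consulted with probability at most $T/N$, and its cost varies by at most $2$ on $\Theta$. It therefore gains at most $2T/N$ by lying. ∎

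## Appendix D. Proofs of Lemmas 3 and 4

*Lemma 3.* Condition on the amplitudes, put $a_{kl}=\sigma2^{-k}A_{kl}$, and regard $\Phi$ as a periodic Lipschitz function of the phases. It is a minimum of smooth functions. Wherever it is differentiable, and hence almost surely,
$$\frac{\partial\Phi}{\partial\omega_{kl}}=-a_{kl}\sin(2^k\theta_l^*+\omega_{kl}),\qquad\frac{\partial W}{\partial\theta_l}(\theta^*)=\sum_k2^k\frac{\partial\Phi}{\partial\omega_{kl}}. \tag{4}$$
The key estimate is that, for distinct phase indices $\alpha,\alpha'$,
$$\big|\mathrm E_\omega[\partial_\alpha\Phi\,\partial_{\alpha'}\Phi]\big|\le2a_{\alpha'}\sqrt{a_\alpha a_{\alpha'}}. \tag{5}$$

To prove it, note that $\Phi-\frac12\sum_\alpha a_\alpha\omega_\alpha^2$ is concave, and that changing $\omega_{\alpha'}$ changes $\Phi$ by at most $2a_{\alpha'}$. Mollification preserves these properties and periodicity, and the mollified gradients converge boundedly almost everywhere. So $\Phi$ may be assumed smooth.

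The matrix $Z=\operatorname{diag}(a)-\nabla^2\Phi$ is positive semidefinite, and periodicity gives $\mathrm E_\omega Z_{\alpha\alpha}=a_\alpha$. Hence
$$\mathrm E_\omega|\partial_\alpha\partial_{\alpha'}\Phi|\le\mathrm E_\omega\sqrt{Z_{\alpha\alpha}Z_{\alpha'\alpha'}}\le\sqrt{a_\alpha a_{\alpha'}}.$$
Let $\Phi^0$ be $\Phi$ with $\omega_{\alpha'}$ set to zero. Integration by parts in $\omega_{\alpha'}$ gives
$$\mathrm E_\omega[\partial_\alpha\Phi\,\partial_{\alpha'}\Phi]=-\mathrm E_\omega[(\Phi-\Phi^0)\,\partial_\alpha\partial_{\alpha'}\Phi],$$
and (5) follows.

Now apply (5) with $\alpha=(j,l)$ and $\alpha'=(k,l)$ for $j<k$, and average over the amplitudes. Since $\mathrm EA^2=6$ and $\mathrm EA^{1/2}\,\mathrm EA^{3/2}\le6$, (4) yields
$$\mathrm E\Big|\frac{\partial W}{\partial\theta_l}(\theta^*)\Big|^2\le6(K+1)\sigma^2+24\sigma^2\sum_{j<k}2^{-(k-j)/2}\le64(K+1)\sigma^2.$$
Summing over $l$ completes the proof. ∎

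*Lemma 4.* For a cube center $y$, define
$$b(x)=\sum_{j=0}^k2^{(k-j)/2}(1-\cos2^jx),\qquad B_y(\theta)=\sigma2^{-k}\sum_{l=1}^nb(\theta_l-y_l)\ge0.$$
The inequality $1-\cos t\le t^2/2$ gives $b(x)\le1$ for $|x|\le2^{-k-1}$. Thus $B_y\le r_k$ on the cube of $y$.

If $2^{-k}\le|x|\le2$, some $j\in\{0,\dots,k\}$ satisfies $1\le2^j|x|\le2$. That term alone gives $b(x)\ge0.3\sqrt{2^k|x|}$. Consequently, for every $\theta\in\Theta$,
$$\#\{y:B_y(\theta)\le9r_k\}\le e^{9n}\prod_l\sum_{y_l}e^{-b(\theta_l-y_l)}\le\Big(2e^9\sum_{m\ge0}e^{-0.3\sqrt m}\Big)^n. \tag{6}$$

The complex coefficients $g_{jl}=A_{jl}e^{\mathrm i\omega_{jl}}$ are independent with planar density $e^{-|g|}/(2\pi)$. Up to an additive constant, replacing $W$ by $W+B_y$ shifts each $g_{jl}$ with $j\le k$ by a deterministic number of modulus $2^{-(k-j)/2}$. These moduli sum to at most $4n$. The shift therefore multiplies the probability of any event by at most $e^{4n}$.

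Suppose that the cube of $y$ meets the set in the lemma. Then $\min_\Gamma(F+W+B_y)\le\Phi+9r_k$. Since $F+W\ge\Phi$ on $\Gamma$, the first minimizer of $F+W+B_y$ satisfies $B_y\le9r_k$. Hence
$$\Pr[\text{the cube of }y\text{ meets the set}]\le e^{4n}\Pr[B_y(\theta^*)\le9r_k].$$
Sum over $y$ and apply (6). ∎

## Appendix E. Proof of Theorem 2

*Truthfulness.* With honest reports, $|\tilde F_k-F|\le r_k$ on $\Gamma_k$. By induction, every minimizer of $F+W$ on $\Gamma$ survives each round, and
$$F+W\le\Phi+4r_k=\Phi+8r_{k+1}\quad\text{on }\Gamma_{k+1}. \tag{7}$$
Since $\tilde F_K=F$ on $\Gamma_K$, the output is $\theta^*$.

If all players other than $i$ are honest, the cost plus payment of player $i$ is $N(F+W)(\hat\theta)\ge N\Phi$, whatever it reports. Honesty achieves equality.

*Complexity.* A ball of radius $R$ contains at most $(1+2R/r)^n$ points of an $r$-separated set. Hence $|P_0|\le(1+2/(n\sigma))^n$, and a cube of side $2^{-k}$ contains at most $(1+1/(\sqrt n\sigma))^n$ points of $P_k$. Now (7) and Lemma 4 give $\mathrm E|P_k|\le(C\sqrt{K+1}/\epsilon)^n$ for every $k$.

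*Stationarity.* Put $r=r_K$ and $\delta'=4r/\epsilon$, so that $r\le\delta'\le\delta$. Let $v=\nabla W(\theta^*)$. The Hessian of $W$ is diagonal, with norm at most $\Lambda:=\sigma\sum_k2^k\max_lA_{kl}$.

Given $\theta'\in\Theta$ within distance $\delta'$ of $\theta^*$, choose $\theta''\in\Gamma$ within distance $r$ of $\theta'$. Optimality of $\theta^*$ and Taylor's theorem give
$$F(\theta')\ge F(\theta^*)+W(\theta^*)-W(\theta'')-r\ge F(\theta^*)-v^\top(\theta'-\theta^*)-r\|v\|-2\Lambda\delta'^2-r.$$
By Lemma 1-iii),
$$s_F(\theta^*)\le(1+\epsilon/4)\|v\|+\epsilon/4+2\Lambda\delta'. \tag{8}$$

Since $\mathrm Ee^{A/2}=4$, one has $\Pr[\max_lA_{kl}>2\ln(4n)+t]\le e^{-t/2}$. The $L^2$ norm of this maximum is therefore at most $2\ln(4n)+\sqrt8\le6(K+1)$. So the last term of (8) has $L^2$ norm at most $96n\sigma^2(K+1)/\epsilon=0.06\epsilon$. By Lemma 3, the first term has $L^2$ norm at most $\epsilon/4$. Thus $\mathrm E\,s_F(\theta^*)^2\le\epsilon^2$. ∎

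## Appendix F. Proof of Lemma 5

The aim is first to find a family $(p_F)$ satisfying ii), iii) and
$$\sum_{t=0}^{k-1}\langle F^{t+1}-F^t,p_{F^t}\rangle\ge0\quad\text{for every cycle }F^0,\dots,F^k=F^0. \tag{9}$$

Fix $H_1,\dots,H_d\in\mathcal L_{1/2}$ and $\kappa\in(0,1/2)$. For $\|\tau\|_1<2$, write $H_\tau=\sum_j\tau_jH_j\in\mathcal L_1$. Let $\zeta^1,\dots,\zeta^N$ be independent vectors with a smooth density supported in $\{\|\zeta\|_1\le\kappa\}$. Define
$$\tilde p_F=\mathrm E\,p(F+H_{\zeta^1},\dots,F+H_{\zeta^N}).$$
By Lemmas 1-i) and 2, this family satisfies ii) with $\epsilon+\kappa$ in place of $\epsilon$, and it satisfies iii).

To check (9) on $\{H_1,\dots,H_d\}$, consider the map
$$G(\tau^1,\dots,\tau^N)=\big(\mathrm E\langle H_j,p(H_{\tau^1+\zeta^1},\dots,H_{\tau^N+\zeta^N})\rangle\big)_{j=1}^d,\qquad\|\tau^i\|_1<3/2.$$
It is smooth, being a convolution of a bounded measurable map with a smooth density. Summing (1) around a cycle of costs of player $i$ cancels the payments, as in Rochet [19]. After averaging over the $\zeta$'s, this shows that $-G$ is cyclically monotone in each block $\tau^i$.

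A smooth vector field on an open convex set is cyclically monotone exactly when it is the gradient of a convex function [20, Theorem 24.8]. Equivalently, its Jacobian is symmetric and positive semidefinite. The Jacobian of $\tau\mapsto-G(\tau,\dots,\tau)$ is the sum of the $N$ block Jacobians, so it has this property too. Evaluating at the coordinate vectors gives (9) for $\tilde p$ on $\{H_1,\dots,H_d\}$.

The space of all families $(p_F)$ is compact in the product of the weak topologies. Each instance of (9), of iii), and of ii) with $\epsilon+\kappa$ defines a closed set, the last by lower semicontinuity of $s_F$. Any finitely many of these sets have just been shown to intersect. Hence one family satisfies all the conditions, for all $\kappa$.

Finally, let $V(F)$ be the infimum of the sum in (9) over finite chains with $F^0=0$ and $F^k=F$. Closing the chain shows that $V(F)\ge\langle F,p_F\rangle$. Thus $V$ is finite and $V(0)=0$. Appending $F'$ to a chain proves i). ∎

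## Appendix G. Proof of Lemma 6

A minimum of translates of $\psi$ can have stationary points where two pieces tie. Random offsets, in the spirit of the exponential shifts of [21], show that such points are rarely selected.

Let $z_u\in\frac12\mathbb B$ and $w_u\in\mathbb R$ be indexed by at most $2^{nD}$ values of $u$. Let $G_u$ be independent integers with $\Pr[G_u\ge k]=(1+\epsilon^2)^{-k}$ for $k\ge0$. Put
$$\ell_u=w_u-\delta G_u+\psi(\cdot-z_u),\qquad H=\min_u\ell_u\in\mathcal L_{1/4}.$$
Given the offsets, draw $\theta\sim p_H$. Let $u^*$ be the first index attaining $H(\theta)$, and let $g=\nabla\psi(\theta-z_{u^*})$.

**Claim.** It holds that
$$\mathrm E\max_u\delta G_u\le\epsilon\Delta,\qquad\mathrm E\|g\|^2\le6\epsilon^2. \tag{10}$$

*Proof of the claim.* Each $G_u$ is the integer part of an exponential variable of rate $\ln(1+\epsilon^2)$. Hence $\mathrm E\max_uG_u\le(1+nD)/\ln(1+\epsilon^2)\le4nD/\epsilon^2$, and (3) gives the first bound.

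Let $H^u$ be obtained by increasing $G_u$ by one, and put $\varphi_u:=H-H^u=(\delta-(\ell_u-H))_+$. Two applications of Lemma 5-i) give
$$\langle\varphi_u,p_H\rangle\le V(H)-V(H^u)\le\langle\varphi_u,p_{H^u}\rangle.$$
Here $\varphi_u\le\delta$, and wherever $\varphi_u>0$, the index $u$ is the only one attaining $H^u$. The law of $G_u+1$ is at most $1+\epsilon^2$ times the law of $G_u$. Therefore
$$\mathrm E\varphi_u(\theta)\le\delta(1+\epsilon^2)\Pr[u\text{ is the only index attaining }H(\theta)].$$
Summing over $u$ gives $\mathrm E\sum_u\varphi_u(\theta)\le\delta(1+\epsilon^2)$.

Let $\mathcal T$ be the event that $\ell_u(\theta)\le H(\theta)+\delta/2$ for some $u\ne u^*$. The sum $\sum_u\varphi_u(\theta)$ is always at least $\delta$, and it is at least $3\delta/2$ on $\mathcal T$. So $\Pr[\mathcal T]\le2\epsilon^2$.

Differences of pieces are $\frac12$-Lipschitz. Outside $\mathcal T$, the function $H$ thus equals $\ell_{u^*}$ on a neighborhood of $\theta+\delta\mathbb B$, and $\partial_\delta H(\theta)\subset g+\beta\delta\mathbb B$. The vector $g$ is a nonnegative multiple of $\theta-z_{u^*}$, and $\beta\delta\le\epsilon$ by (3). Lemma 1-ii) now gives
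$$\|g\|\le s_H(\theta)+\epsilon+\tfrac14\mathbf 1_{\mathcal T}.$$
By Lemma 5-ii), the $L^2$ norm of $g$ is at most $(2+\sqrt2/4)\epsilon<\sqrt6\epsilon$. This proves the claim.

*Part i).* Fix $w$ on $\operatorname{supp}\nu$, and put $d_u=\|z_u-z_u'\|$. Apply the claim to the points $z_u'$ and the numbers $w(z_u)+\beta d_u^2$. The resulting $H$ is admissible in the definition of $J(\nu')$, on keeping the smallest offset at each repeated point. Hence
$$V(H)\le J(\nu')+\langle w,\nu\rangle+\beta\Delta^2.$$
Smoothness of $\psi$ gives
$$H_w(\theta)-H(\theta)\le\|g\|d_{u^*}-\tfrac\beta2d_{u^*}^2+\delta G_{u^*}\le\frac{\|g\|^2}{2\beta}+\max_u\delta G_u.$$
Take expectations in $V(H_w)\le V(H)+\langle H_w-H,p_H\rangle$. By (10) and $\beta=\epsilon/\Delta$,
$$V(H_w)-\langle w,\nu\rangle\le J(\nu')+\epsilon\Delta+3\epsilon\Delta+\epsilon\Delta.$$
Take the supremum over $w$, and then exchange $\nu$ and $\nu'$.

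*Part ii).* Restricting $w$ to $\operatorname{supp}\nu_j$ increases $H_w$. Hence $V(H_w)\le J(\nu_j)+\langle w,\nu_j\rangle$. Average over $j$ and take the supremum over $w$.

*Part iii).* Fix $w$, and let $\phi_j=\frac14(\rho-\operatorname{dist}(\cdot,\operatorname{supp}\nu_j))_+$. Apply the claim to $\operatorname{supp}\nu_j$ and the restriction of $w$, and call the resulting function $H_j$. Then $H_w-H_j\le\max_u\delta G_u$. Two applications of Lemma 5-i) yield
$$V(H_w)\le V(H_j)+\max_u\delta G_u-\langle\phi_j,p_{H_j}\rangle+\langle\phi_j,p_{H_w-\phi_j}\rangle. \tag{11}$$
The four terms on the right are estimated as follows.

- By definition, $V(H_j)\le J(\nu_j)+\langle w,\nu_j\rangle$.
- The second term has mean at most $\epsilon\Delta\le2\epsilon^2\rho\le\rho/32$.
- By (10), $\|g\|<1/4$ with probability at least $1-96\epsilon^2\ge3/4$. In that case $\theta$ is within distance $1/(4\beta)\le\rho/2$ of $\operatorname{supp}\nu_j$. Hence $\mathrm E\langle\phi_j,p_{H_j}\rangle\ge3\rho/32$.
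- By Lemma 5-iii) with $h=\rho/4$, the average of the last term over $j$ is at most $\rho/32$.

Averaging (11) gives $V(H_w)-\langle w,\nu\rangle\le\frac1M\sum_jJ(\nu_j)-\rho/32$, as required. ∎

## Appendix H. Proof of Theorem 3

Let $R=(8(Q+1))^{1/n}$, and suppose for a contradiction that
$$R<\frac{\sqrt D}{12800\,\epsilon}. \tag{12}$$

*Parameters.* Put
$$T=2^D,\qquad b=\frac1{2DT},\qquad\lambda=\frac b{\sqrt n},\qquad\Delta=b\sqrt D,\qquad\rho_j=\frac{2^jb}{10R}.$$
The hypotheses give $D\ge25$, so $8D^{3/2}\le2^{D/2}$. Then $8n\delta D^{3/2}2^D\le n\delta^{1/4}\le\epsilon^3$, which is (3).

They also give $\epsilon^22^{D/3}\ge2^{-1/3}$. Together with $2^{D/6}\ge D/4$ and (12), this implies
$$\rho_j\ge\frac{1280\,\epsilon\,2^{D/2}b}{\sqrt D}\ge\frac\Delta{2\epsilon}\ge2b\qquad\text{for }j\ge D/2. \tag{13}$$

*Spreading.* Let $u_1,\dots,u_D$ be independent and uniform on $\{-1,1\}^n$, and put $a_k(t)=t\bmod2^k$. Define
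$$\mu_t=\operatorname{law}\Big(\lambda\sum_{k=1}^Da_k(t)u_k\Big),\qquad\mu_t^+=\operatorname{law}\Big(\lambda\sum_{k=1}^D(a_k(t-1)+1)u_k\Big).$$
Then $\mu_0=\mu_T=[0]$. The displacement from $\mu_{t-1}$ to $\mu_t^+$ is $\lambda\sum_ku_k$. Its mean square is $\Delta^2$, and its norm is at most $Db$.

*Concentrating.* For $1\le t\le T$, let $2^j$, with $j=j(t)$, be the largest power of two dividing $t$. For $k\le j$, one has $a_k(t-1)+1=2^k$ and $a_k(t)=0$. For $k>j$, the number $a_k(t-1)+1=a_k(t)$ is a multiple of $2^j$.

Thus $\mu_t$ is supported on the lattice $2^j\lambda\mathbb Z^n$, and $\mu_t^+$ is the average of its $2^{nj}$ translates by the vectors
$$y=\lambda\sum_{k\le j}2^ku_k. \tag{14}$$

Add to $y$ an independent vector uniform on $[-2\lambda,2\lambda]^n$, which has norm at most $2b$. The sum is uniform on $[-2^{j+1}\lambda,2^{j+1}\lambda]^n$, and hence uniform modulo the lattice. Recall that $\operatorname{vol}\mathbb B\le(5/\sqrt n)^n$. For $j\ge D/2$, the fraction of translates whose support comes within $\rho_j$ of a given point is therefore at most
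$$\Big(\frac{5(\rho_j+2b)}{2^jb}\Big)^n\le\Big(\frac{10\rho_j}{2^jb}\Big)^n=\frac1{8(Q+1)}.$$
In view of (13), Lemma 6-iii) applies at these times with $\rho=\rho_j$.

*Accounting.* Draw independent vectors $y_t$ as in (14). Put $Y_t=y_1+\dots+y_t$, and let $\nu_t$ be $\mu_t$ translated by $Y_t$. The step from $\nu_{t-1}$ to $\nu_t$ consists of one spreading move followed by the choice of a uniform component. All supports stay in the ball of radius $TDb=1/2$, so all these measures are lotteries. Lemma 6 gives
$$\mathrm EJ(\nu_t)\ge\mathrm EJ(\nu_{t-1})-5\epsilon\Delta+\frac{\rho_{j(t)}}{32}\mathbf 1\{j(t)\ge D/2\}.$$
There are at least $D/2$ integers $j\in[D/2,D]$, and each occurs at least $2^{D-j-1}$ times. Summing over $t$,
$$\mathrm EJ([Y_T])-J([0])\ge\frac{DTb}{1280R}-5\epsilon T\Delta. \tag{15}$$

On the other hand, the $y_t$ are independent and centered, so
$$\mathrm E\|Y_T\|^2=\sum_{k=1}^D2^{D-k}4^kb^2\le2T^2b^2.$$
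Move the point mass from $Y_T$ back to $0$ in steps of length at most $\Delta$. By Lemma 6-i),
$$\mathrm EJ([Y_T])-J([0])\le5\epsilon(\sqrt2\,Tb+\Delta)\le5\epsilon T\Delta.$$
Comparing with (15) gives $D/(1280R)\le10\epsilon\sqrt D$, which contradicts (12). ∎
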